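\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\HW}{\operatorname{HW}}

\begin{document}
\title{A many-server equivalent of semi-open queueing networks with concave
rates and asymptotically normal population\\
-- An application to the minimal number of robots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider a semi-open queueing network (SOQN) with backordering, Poisson
arrivals, arbitrary Markovian routing and exponential nodes with non-decreasing
concave service rates. Its external queue is usually approximated by replacing
the inner network with a single load-dependent server (Norton's theorem).

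We identify the replacement that is asymptotically exact for large networks. It
is a many-server queue whose service time is the sojourn time of a second-class
customer in the open network. We assume that the population of the open network
is asymptotically normal, that the normalised second-class sojourn time converges
in law together with its mean, and that the number of resources exceeds the mean
population by $\beta>0$ standard deviations. The scaled stationary external queue
then converges to a functional of a Gaussian process, whatever the number of
nodes and the routing.

This gives a square-root rule for the minimal number of resources. We verify the
assumptions for symmetric robotic mobile fulfilment systems (RMFSs) with many
stations and for long lines of single servers without a dominant node. For such
lines the limit is explicit, and Norton's approximation overestimates the mean
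waiting time by a factor that tends to two as $\beta\downarrow0$.
\end{abstract}

\noindent\emph{MSC 2020 Subject Classification:} 60K25, 60F17, 60K35, 90B22

\noindent\emph{Keywords:} semi-open queueing network, backordering, lost
customers, second-class customer, Halfin--Whitt regime, robotic mobile fulfilment
system

\tableofcontents

\section{Introduction}

In a semi-open queueing network (SOQN), a customer must hold one of $N$ resources
while it is in an inner network. The resources may be robots, pallets, hospital
beds or window tokens. If customers who find no resource are lost (SOQN-LC), the
steady state has product form. If they wait in an external queue (backordering,
SOQN-BO), product form fails, and the matrix-geometric solution becomes
impractical as the network grows \cite{JH}.

The standard remedy is to replace the inner network by one server whose rate is
the throughput of the closed network \cite{AH,CHW,Da}. Otten, Krenzler, Xie,
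Daduna and Kruse \cite{OKXDK} derive this approximation from the SOQN-LC and use
it to find the minimal number of robots in a warehouse. They leave its accuracy
open. We determine the true behaviour of the external queue for a broad class of
large networks, where an approximation is needed most.

\subsection{Contribution I: A many-server equivalent of the SOQN-BO}

Let $m$ and $\sigma^2$ be the mean and variance of the population of the open
network, that is, the network with unlimited resources. Let $S$ be the sojourn
time in this network of one additional customer who has the lowest priority at
every node. Its mean is $\sigma^2/\lambda$, where $\lambda$ is the arrival rate.
An ordinary customer has mean sojourn time $m/\lambda$.

Suppose that the service rates are non-decreasing and concave, the open
population is asymptotically normal, $S/\Ex S$ converges in law to a variable with
mean one, and $N=m+\beta\sigma+o(\sigma)$ with $\beta>0$. We prove that the
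stationary waiting time has the same limit law as in a many-server queue with
\[
\text{arrival rate }\lambda,\qquad \text{service time }S,\qquad
N-m+\sigma^2\text{ servers}.
\]
Theorem \ref{thm:main} and Corollary \ref{cor:equiv} give the precise statements.
The number of nodes and the routing are arbitrary. In particular, feedback is
allowed and no symmetry is required. Norton's approximation has a limit that does
not depend on $S$, and we show that it is not asymptotically exact in general.

The scaling is that of Halfin and Whitt \cite{HW}. For the many-server queue
itself, the convolution equation that defines our limit is due to Reed
\cite{Re}. Stationary limits were obtained in \cite{JMM} for deterministic
service and in \cite{AR} under smoothness and moment conditions. Those arguments
use that customers in service do not interact. In a network they do, and our main
task is to show that the interaction affects the limit only through the law of
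$S$.

For SOQNs, Massey and Srinivasan \cite{MS} study conventional heavy traffic. The
closest work that we know is by van Leeuwaarden et al.\ \cite{LMSY}, on a two-node
SOQN in a Halfin--Whitt regime. They obtain limits for lost customers, and treat
backordering by bounds and a heuristic. One of their nodes is not asymptotically
normal, so our theorem does not cover their regime. Mean-field and fluid limits of
large open networks are studied in \cite{At,CPW}.

We borrow three ideas. Second-class customers, and their relation to covariances,
come from particle systems \cite{Fe,BS}. Pathwise comparison through routing
tables is as in \cite{BF}. Bounding a queue by inserting dummy customers is as in
\cite{GG}.

\subsection{Contribution II: The minimal number of robots}

Under the same assumptions on the network, we determine the minimal number of
resources for a waiting-time target on this scale up to $o(\sigma)$. We compute
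the limit of $S$ for a symmetric robotic mobile fulfilment system (RMFS) with many
stations. We also compute it for a long line of single servers in which no node
dominates the variance. Such a line behaves like an $M/D/c$ queue, whereas Norton's
approximation behaves like an $M/M/c$ queue.

\subsection{Structure of the paper}

Section \ref{sec:model} describes the model and states the main result. In Section
\ref{sec:inner} we show that a large open network responds linearly to small
changes of its input. In Section \ref{sec:ext} we use this to bound the SOQN-BO
from both sides; the SOQN-LC provides tightness. Section \ref{sec:appl} contains
the applications, and Section \ref{sec:concl} concludes. Two auxiliary proofs are
in the appendix.

\subsection{Notation and preliminaries}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution
function, $e_j$ for unit vectors, $|x|=\sum_jx_j$ and $z^\pm=\max(\pm z,0)$. The
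increment of a process $A$ over $(s,t]$ is $A(s,t]$, and counting processes vanish
at time $0$ unless stated otherwise. Convergence in law is denoted by
$\Rightarrow$; for processes it refers to locally uniform convergence. A term
$o_P(1)$ tends to zero in probability.

The time reversal of a stationary Jackson network is a Jackson network with the
same arrival and service rates. In particular, its departures form a Poisson
process, and its present state is independent of past departures
\cite[Chapter 2]{Ke}.

\section{SOQN with backordering}\label{sec:model}

\subsection{Description of the model}

Customers arrive in a Poisson process $A$ of rate $\lambda$. They enter the inner
network in order of arrival, as soon as it holds fewer than $N$ customers. The
nodes are $1,\dots,J$, and $0$ denotes the resource pool. The routing matrix
$(r(i,j))_{0\le i,j\le J}$ is irreducible with $r(0,0)=0$. Its invariant vector
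$\eta$ is normalised by $\eta_0=1$. For every vector $f$ with $f_0=0$ this gives
\begin{equation}\label{eq:traffic}
\sum_{i\ge1}\eta_i\Big(f_i-\sum_jr(i,j)f_j\Big)=\sum_jr(0,j)f_j .
\end{equation}
Node $j$ completes services at rate $\nu_j(\ell)$ when it holds $\ell$ customers,
where $\nu_j(0)=0<\nu_j(1)$. \emph{Throughout the paper we assume that
$\Delta_j(\ell):=\nu_j(\ell+1)-\nu_j(\ell)$ is non-negative and non-increasing in
$\ell\ge0$.} This covers single-, multi- and infinite-server nodes.

We denote the queue length vector by $x(t)$ and put $Y(t)=|x(t)|$. In the steady
state of the SOQN-BO, $T$ is the total number of customers, $X=(T-N)^+$ is the
external queue length, and $W$ is the waiting time in the external queue.

We assume that the open network ($N=\infty$) is stable. Its steady state is
\[
\pi_\lambda(x)\propto\prod_{j=1}^J\prod_{\ell=1}^{x_j}\frac{\lambda\eta_j}{\nu_j(\ell)} .
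\]
The law $p$ of $|x|$ under $\pi_\lambda$ is log-concave, as a convolution of
log-concave laws. Its mean and variance are $m=m(\lambda)$ and
$\sigma^2=\sigma^2(\lambda)=\lambda m'(\lambda)$.

We use three known facts, all collected in \cite{OKXDK}. The SOQN-BO is stable if
and only if $\rho:=p(N)/p(N-1)<1$. The steady state of the SOQN-LC is
$\pi_\lambda$ conditioned on $|x|\le N$. Norton's approximation gives $T$ the law
proportional to $p(\min(\ell,N))\rho^{(\ell-N)^+}$.

\subsection{Second-class customers}

Give each customer a rank on arrival, without anticipating the future. The relative
order of two customers never changes. A customer who shares node $j$ with $\ell$
customers of higher rank is served at rate $\Delta_j(\ell)$. The total rate is
still $\nu_j(x_j)$, so the law of the queue length process is unchanged.

To realise this, let each customer carry its own route and, for each step of the
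route, its own unit-rate Poisson process of points $(t,v)$ with $v>0$. The step
ends at the first point after its start with $v\le\Delta_j(\ell)$. The following
two properties are immediate, the second by induction along the route.
\begin{itemize}
\item[(R1)] A group of customers that outranks all others is itself a copy of the
network, fed by its own arrivals. Hence customers can be added without decreasing
any queue length or departure count.
\item[(R2)] For a fixed route and fixed Poisson points, a customer's exit time is
non-decreasing in its starting time and in the queue length paths of the customers
above it.
\end{itemize}
Stationary ranked networks exist on the whole time axis, because they regenerate
when empty.

Let $S=S(\lambda)$ be the sojourn time of one customer of lowest rank who is added
to the stationary open network at time $0$. We call it the \emph{second-class
sojourn time}.

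\begin{lem}\label{lem:mean}
$S(\lambda)$ is stochastically non-decreasing in $\lambda$, and
$\Ex S=\tau:=\sigma^2/\lambda$.
\end{lem}

\begin{proof}
Monotonicity follows from (R1) and (R2). Now add a stream of rate $h$, ranked
below the original one and in order of arrival. The customers above a newly added
customer form a network that starts in $\pi_{\lambda+h}$ and is fed at rate
$\lambda$. By (R1), this network lies between the stationary networks with rates
$\lambda$ and $\lambda+h$. Little's law and (R2) give
\[
\Ex S(\lambda)\le\frac{m(\lambda+h)-m(\lambda)}{h}\le\Ex S(\lambda+h).
\]
Use the first inequality at $\lambda$ and the second at $\lambda-h$, and let
$h\downarrow0$. This yields $\Ex S=m'(\lambda)$.
\end{proof}

\subsection{Main result}

Consider a sequence of SOQNs. All parameters may depend on the index $n$, which we
mostly suppress. We use the following assumptions.
\begin{itemize}
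\item[(A1)] Under $\pi_\lambda$, $(|x|-m)/\sigma$ converges in law to a standard
normal variable.
\item[(A2)] $S/\tau\Rightarrow S_\infty$ with $\Ex S_\infty=1$.
\item[(A3)] $(N-m)/\sigma\to\beta\in(0,\infty)$.
\end{itemize}
(A1) is a central limit theorem for independent variables, and it implies
$\sigma\to\infty$. By Lemma \ref{lem:mean}, (A2) holds along subsequences whenever
$S/\tau$ is uniformly integrable.

Let $G$ be the continuous, centred, stationary Gaussian process with covariance
\[
\Gamma(t):=\Cov(G(0),G(t))=\Ex(S_\infty-|t|)^+ .
\]
Its existence is part of Proposition \ref{prop:clt}. For a function $k$ put
$Fk(t):=\int k(t-s)\,P(S_\infty\in ds)$. Define
\[
Z^0_\beta:=G-\beta,\qquad Z_\beta^{i+1}:=G-\beta+F\big[(Z_\beta^i)^+\big].
\]
This sequence increases to a stationary process $Z_\beta$, which satisfies
\begin{equation}\label{eq:Z}
Z_\beta=G-\beta+F\big[Z_\beta^+\big].
\end{equation}

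\begin{thm}\label{thm:main}
Assume (A1)--(A3). Then the SOQN-BO is stable for large $n$, $Z_\beta(0)$ is
finite, and
\[
\frac{T-N}{\sigma}\Rightarrow Z_\beta(0),\qquad
\frac{\lambda W}{\sigma}\Rightarrow Z_\beta(0)^+,\qquad
P(W>0)\to P(Z_\beta(0)>0).
\]
Suppose in addition that a customer visits each node with probability at least
$\kappa$, where $\kappa>0$ does not depend on $n$. Then
$\Ex X/\sigma=\lambda\Ex W/\sigma\to\Ex Z_\beta(0)^+<\infty$.
\end{thm}

The proof occupies Sections \ref{sec:inner} and \ref{sec:ext}.

\begin{cor}\label{cor:equiv}
Assume (A1)--(A3). Let $S'$ be any phase-type variables with mean $\tau$ and
$S'/\tau\Rightarrow S_\infty$. Let $W'$ be the stationary waiting time in the FCFS
queue with Poisson arrivals of rate $\lambda$, service time $S'$ and
$\lceil N-m+\sigma^2\rceil$ servers. Then
\[
\sup_{t\ge0}|P(W>t)-P(W'>t)|\to0 .
\]
\end{cor}

\begin{proof}
Such $S'$ exist because phase-type laws are dense. The queue is an SOQN-BO whose
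nodes are the phases, each with infinitely many servers. Its open population is
Poisson with mean $\lambda\tau=\sigma^2$, and its second-class sojourn time is
$S'$. So Theorem \ref{thm:main} applies to it with the same $\sigma$, $S_\infty$
and $\beta$. The convergence is uniform because $Z_\beta(0)$ has no atoms (Lemma
\ref{lem:Z}).
\end{proof}

\subsection{Stability and Norton's approximation}

From here to the end of Section \ref{sec:ext} we take $\tau$ as the unit of time.
Thus $\lambda=\sigma^2$ and $\Ex S=1$. For real $c$ we put
$\lambda_c:=\lambda+c\sigma$.

\begin{lem}\label{lem:static}
Assume (A1) and fix $c$. For large $n$ the open network is stable at rate
$\lambda_c$. Under $\pi_{\lambda_c}$, the variable $(|x|-m)/\sigma$ converges,
with all moments, to a normal variable with mean $c$ and variance $1$. If (A3) also
holds, then $\sigma p(N)\to\varphi(\beta)$ and $\sigma(1-\rho)\to\beta$.
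\end{lem}

The proof is in Appendix \ref{app}. The lemma gives the stability claimed in
Theorem \ref{thm:main}. By summing the geometric tail, it also shows that under
(A1) and (A3) Norton's approximation satisfies
\begin{equation}\label{eq:norton}
P^{\mathrm{apprx}}(T\ge N)\to
\HW(\beta):=\frac{\varphi(\beta)}{\varphi(\beta)+\beta\Phi(\beta)},
\qquad \frac{\Ex^{\mathrm{apprx}}X}{\sigma}\to\frac{\HW(\beta)}{\beta}.
\end{equation}
These are the limits of the $M/M/c$ queue \cite{HW}.

\section{Approximation of the inner network}\label{sec:inner}

In this section the network is open. We change its input rate by $O(\sigma)$ and
compute the effect on $Y$ up to $o(\sigma)$.

\subsection{A variance bound}

The following bound holds out of equilibrium and does not depend on the routing.

\begin{lem}\label{lem:var}
Let the open network start in $\pi_{\lambda'}$ and be fed at rate
$\lambda''\in(0,\lambda']$. Then $\Var Y(t)\le\sigma^2(\lambda')+2\lambda't$.
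\end{lem}

\begin{proof}
Let $P_s$ be the law of $x(s)$. We first show that
\begin{equation}\label{eq:ratio}
P_s(y+e_i)\,\nu_i(y_i+1)\le\lambda'\eta_iP_s(y).
\end{equation}
In the stationary network with rate $\lambda'$, mark each arrival with probability
$1-\lambda''/\lambda'$. Then $P_s$ is the law of $x(s)$ given that no arrival in
$(0,s]$ is marked. Hence $P_s(y)/\pi_{\lambda'}(y)$ is proportional to
$\Ex[(\lambda''/\lambda')^{K}\mid x(s)=y]$, where $K$ counts the arrivals in
$(0,s]$. Given $x(s)=y$, $K$ is the number of departures by time $s$ from the
reversed network started in $y$. By (R1) it is stochastically non-decreasing in
$y$. So $P_s/\pi_{\lambda'}$ is non-increasing, which is \eqref{eq:ratio}.

Put $V_u(y):=\Ex[Y(u)\mid x(0)=y]$, $\psi_j(y):=V_u(y+e_j)-V_u(y)$ and $\psi_0:=0$.
Then $\psi_j(y)\in[0,1]$ is the probability that a customer of lowest rank, started
at $j$, is present at time $u$. Skipping its first service can only make it leave
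earlier, by (R2). Thus $\psi_i\ge\sum_jr(i,j)\psi_j$ for $i\ge1$. Applying
\eqref{eq:traffic} first to $\psi^2$ and then to $\psi$, we get for every $y$
\begin{equation}\label{eq:energy}
\sum_jr(0,j)\psi_j^2+\sum_{i\ge1}\eta_i\sum_jr(i,j)(\psi_j-\psi_i)^2
=2\sum_{i\ge1}\eta_i\psi_i\Big(\psi_i-\sum_jr(i,j)\psi_j\Big)\le2 .
\end{equation}
The martingale $V_{t-s}(x(s))$, $0\le s\le t$, ends at $Y(t)$. With $u=t-s$, its
expected quadratic variation grows at rate
\[
\sum_y\Big[\lambda''P_s(y)\sum_jr(0,j)\psi_j(y)^2
+\sum_{i\ge1}P_s(y+e_i)\nu_i(y_i+1)\sum_jr(i,j)\big(\psi_j(y)-\psi_i(y)\big)^2\Big].
\]
By \eqref{eq:ratio} and \eqref{eq:energy} this is at most $2\lambda'$. Finally,
$V_t$ is $1$-Lipschitz in each of the independent coordinates of $x(0)$. The
Efron--Stein inequality gives $\Var V_t(x(0))\le\sigma^2(\lambda')$.
\end{proof}

\subsection{Linear response}

We generate all arrival streams from one Poisson process of \emph{candidates}
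$(s,u)\in\mathbb R\times(-\sigma,\infty)$ with intensity $\sigma\,ds\,du$, where
$s$ is the arrival time. The candidates with $u\le c$ form a stream $A_c$ of rate
$\lambda_c$, and $A=A_0$.

\begin{lem}\label{lem:lln}
Assume (A1) and fix $c_0<c_1$. In the stationary network fed by $A_{c_1}$, let the
customers of $A_{c_0}$ outrank the others, which are ranked among themselves in any
non-anticipating way. Fix $t$ and a rectangle $B=(s_1,s_2]\times(u_1,u_2]$ with
$-\infty\le s_1<s_2\le t$ and $c_0\le u_1<u_2\le c_1$. Then the number $N_B(t)$ of
customers from $B$ who are present at time $t$ satisfies
\[
\frac{N_B(t)}{\sigma}-(u_2-u_1)\int_{s_1}^{s_2}P(S>t-s)\,ds\to0\quad\text{in }L^1 .
\]
\end{lem}

\begin{proof}
Call the customers of $A_{c_0}$ the \emph{base} and the others \emph{extras}. By
Lemmas \ref{lem:mean} and \ref{lem:static},
\begin{equation}\label{eq:SS}
\int_0^\infty|P(S(\lambda_{c_0})>v)-P(S>v)|\,dv=|\Ex S(\lambda_{c_0})-1|\to0 .
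\end{equation}

\emph{Step 1: the extras hardly interact with each other.} For an extra $i$, let
$I_i$ indicate that it is present at time $t$. Let $I_i^-$ be the same indicator
when all other extras are deleted. By (R2), $I_i^-\le I_i$. Summing over all
extras,
\[
\Ex\sum_i(I_i-I_i^-)=m(\lambda_{c_1})-m(\lambda_{c_0})
-(c_1-c_0)\sigma\,\Ex S(\lambda_{c_0})=o(\sigma).
\]
Let $\Psi(s)$ be the probability, given the whole path of the base, that a single
extra arriving at time $s$ is present at time $t$. Then
$\Ex\Psi(s)=P(S(\lambda_{c_0})>t-s)$. Given the base, $\sum_{i\in B}I_i^-$ is
Poisson with mean $\sigma(u_2-u_1)\int_{s_1}^{s_2}\Psi$. Therefore
\begin{equation}\label{eq:step1}
\frac{N_B(t)}\sigma-(u_2-u_1)\int_{s_1}^{s_2}\Psi(s)\,ds\to0\quad\text{in }L^1 .
\end{equation}

\emph{Step 2: the randomness of the base averages out.} Fix $s_0\le t$ and put
$H:=\int_{-\infty}^{s_0}\Psi$. This variable depends only on the base, so we may
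measure it with a stream of extras of any strength $b>0$. Apply \eqref{eq:step1}
with $c_1=c_0+b$, with extras ranked in order of arrival, and with
$B=(-\infty,s_0]\times(c_0,c_0+b]$. This gives
\[
bH=\frac{Y'(t)-Y^{\mathrm{base}}(t)}{\sigma}+o(1)\quad\text{in }L^1 ,
\]
where $Y'$ counts the base together with the extras from $B$. These customers form a
network that has law $\pi_{\lambda_{c_0+b}}$ at time $s_0$ and is then fed at rate
$\lambda_{c_0}$. Lemmas \ref{lem:static} and \ref{lem:var} give
\[
\limsup_n b\,\Ex|H-\Ex H|\le1+\sqrt{1+2(t-s_0)} .
\]
Since $b$ is arbitrary, $\Ex|H-\Ex H|\to0$. Together with \eqref{eq:SS} and
\eqref{eq:step1}, this proves the lemma.
\end{proof}

Fix $a>0$ and a partition of $(-\infty,M]$ into finitely many left-open intervals,
both independent of $n$. A \emph{control} is a function
$c:(-\infty,M]\to[-a,a]$ that is constant on each interval. On the first interval
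its value is a fixed number. On each later interval it may be random, but it must
be known at the left endpoint. The \emph{controlled network} admits the candidates
with $u\le c(s)$ and is stationary during the first interval. We give the customers
of $A_{-a}$ the highest ranks, denote their number by $Y^{\mathrm{base}}$, and put
\[
G_n(t):=\frac{Y^{\mathrm{base}}(t)-m}{\sigma}+a .
\]
The process $G_n$ is not affected by the control.

\begin{prop}\label{prop:response}
Assume (A1) and (A2). The population $Y$ and the entry process $E$ of the
controlled network satisfy, uniformly on compact subsets of $(-\infty,M]$,
\begin{align*}
\frac{Y(t)-m}{\sigma}&=G_n(t)+\int_{-\infty}^tc(s)P(S_\infty>t-s)\,ds+o_P(1),\\
\frac{E(t)-A(t)}{\sigma}&=\int_0^tc(s)\,ds+o_P(1).
\end{align*}
\end{prop}

\begin{proof}
The second formula is the law of large numbers for the candidates. For the first,
let the rejected candidates with $u\le a$ enter too, ranked below all admitted
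ones. By (R1) this does not disturb the admitted customers, and Lemma
\ref{lem:lln} applies with $c_0=-a$ and $c_1=a$. As $N_B(t)$ is monotone in $u_2$,
its approximation is uniform in $u_2$, so $u_2$ may be random. Summing over the
intervals, the number of admitted extras present at time $t$, divided by $\sigma$,
is
\[
\int_{-\infty}^t(c(s)+a)P(S>t-s)\,ds+o_P(1).
\]
By (A2) and Scheff\'e's lemma we may replace $S$ by $S_\infty$. This proves the
formula for fixed $t$. The integral is $2a$-Lipschitz in $t$. Hence the scaled
departure count of the admitted extras, which is monotone, is approximated
pointwise by uniformly Lipschitz functions. The approximation is therefore uniform
on compact sets.
\end{proof}

\subsection{Gaussian fluctuations}

\begin{prop}\label{prop:clt}
Assume (A1) and (A2). Then $G_n\Rightarrow G$ for every fixed $a$.
\end{prop}

\begin{proof}
By Proposition \ref{prop:response} with $c=0$, we may replace $G_n$ by
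$(Y-m)/\sigma$, where $Y$ is the population of the stationary network fed by $A$.
Its departure process $D$ is Poisson. So the triple consisting of $(Y(t)-m)/\sigma$,
$(A(t)-\lambda t)/\sigma$ and $(D(t)-\lambda t)/\sigma$ is tight. Let
$(G,\hat A,\hat D)$ be a limit point. Then $\hat A$ and $\hat D$ are standard
Brownian motions, and
\begin{equation}\label{eq:balance}
G(s)+\hat A(s,t]=G(t)+\hat D(s,t],\qquad s\le t .
\end{equation}
Moreover, $G(t)$ is standard normal and independent of the increments of $\hat D$
before $t$.

Let $c$ be a deterministic step function with compact support. The law of the
network with input rate $\lambda_{c(s)}$ has the density
$\exp(\int\log(1+c/\sigma)\,dA-\sigma\int c\,ds)$ with respect to the stationary
law. This density converges, jointly with the triple, to
$\mathcal E(c):=\exp(\int c\,d\hat A-\frac12\int c^2ds)$. It is uniformly
integrable because $\Ex\mathcal E(c)=1$. Proposition \ref{prop:response} describes
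the same network by a shift. Hence, under the measure with density $\mathcal E(c)$,
the pair $(G,\hat A)$ has the original law of
\[
\Big(G(t)+\int_{-\infty}^tc(s)P(S_\infty>t-s)\,ds,\ \
\hat A(t)+\int_0^tc(s)\,ds\Big)_{t\in\mathbb R}.
\]
This shift does not change
$\Xi(t):=G(t)-\int_{-\infty}^tP(S_\infty>t-s)\,d\hat A(s)$. So $\Xi$ has the same
law under every $\mathcal E(c)$. These variables span a dense subspace of the
square-integrable functionals of $\hat A$. Therefore $\Xi$ is independent of
$\hat A$.

For fixed $t$, the right-hand side of \eqref{eq:balance} is a Gaussian process in
$s\le t$. The left-hand side is $\Xi(s)$ plus a linear functional of $\hat A$. By
Cram\'er's theorem, independent summands of a normal variable are normal. Applied
to linear combinations, this shows that $\Xi$ is Gaussian, and hence so is $G$.
Taking the covariance of \eqref{eq:balance} with $G(t)$ at $s=0$ gives
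\[
\Cov(G(0),G(t))=1-\int_0^tP(S_\infty>v)\,dv=\Gamma(t).\qedhere
\]
\end{proof}

\section{Approximation of the external queue}\label{sec:ext}

We now assume (A1)--(A3). The entry process of the SOQN-BO is not a controlled
Poisson process, since a departure can trigger an entry at the same instant. We
therefore enclose it between two controlled networks.

\subsection{Comparison of runs}

Here we use a second construction of the network. Each node $j$ has a unit-rate
Poisson process of points $(t,v)$, and completes a service at those with
$v\le\nu_j(x_j(t-))$. Each $j\in\{0,\dots,J\}$ has a table of independent
destinations with law $r(j,\cdot)$, which are used in order. Ranks can be added by
serving the customer in position $\ell+1$ when $\nu_j(\ell)<v\le\nu_j(\ell+1)$. The
transition intensities are those of Section \ref{sec:inner}, so controlled networks
have the same law in both constructions.

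Fix the Poisson points, the tables and an initial state. A \emph{run} is the
evolution produced by some entry process $E$. It may also contain \emph{forced}
services, which occur without a Poisson point. We denote its departure count by
$D$. Let the \emph{demand} $B(t)$ be the number of customers available for entry by
time $t$. We call a run
\begin{itemize}
\item \emph{slow} if it has no forced services, $E\le B$, and $Y(t)\le N$ at every
entry time $t$;
\item \emph{fast} if at every time $t$ we have $E(t)\ge B(t)$ or $Y(t)\ge N$.
\end{itemize}
The SOQN-BO is both slow and fast. If it starts with $Y>N$, its entrance stays
closed until $Y<N$.

\begin{lem}\label{lem:compare}
A slow run and a fast run (marked by primes) satisfy $E\le E'$ and $D\le D'$.
\end{lem}

\begin{proof}
Let $y_j$ count the services at node $j$, and let $y_0:=E$. We show $y\le y'$ by
induction over the event times. Suppose $y(t-)\le y'(t-)$. If $y_j(t-)=y_j'(t-)$
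for some $j\ge1$, then $x_j(t-)\le x_j'(t-)$, because the tables are shared. So a
service at $j$ in the slow run also occurs in the fast run. Thus
$y_j(t)\le y'_j(t)$ for all $j\ge1$, and $D(t)\le D'(t)$. If $E(t)>E'(t)$, then $t$
is an entry time of the slow run. This gives $E'(t)<B(t)$ and $Y'(t)<Y(t)\le N$,
which is impossible in a fast run.
\end{proof}

\subsection{Steering the backlog}

Let $f$ and $h\ge0$ be bounded measurable functions on $[0,M]$, and let $q\ge0$.
Consider the equation
\begin{equation}\label{eq:k}
k(t)=\max\{h(t),\,f(t)+Fk(t)\}\quad(0\le t\le M),\qquad k(t)=q\quad(t<0).
\end{equation}
Its right-hand side is monotone in $k$. It is a contraction for the norm
$\sup_{[0,M]}e^{-t}|k(t)|$, with factor $\Ex e^{-S_\infty}<1$. So there is a unique
bounded solution, and it is the limit of the iteration started from $0$. It is
Lipschitz in $(f,h,q)$ for the uniform norm, and $k(t)$ depends only on the data up
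to time $t$. If $h(0)=q$ and $f(0)\le0$, then $k(0)=q$. If in addition $f$ and $h$
are continuous, then $k$ is continuous on $(-\infty,M]$.

Below, $k_n$ solves \eqref{eq:k} with data computed causally from $G_n$, and we
want the backlog to follow $\sigma k_n$. Fix $b\ge0$, $\delta>0$ and $\varepsilon$
with $1/\varepsilon\in\mathbb N$, and put $\zeta:=\delta/3$. Let $k^\varepsilon$
interpolate linearly between the points $(i\varepsilon,k_n((i-1)\varepsilon))$,
$i\in\mathbb Z$. Define
\[
k_\pm(t):=k^\varepsilon(t)\pm2\zeta\min(t^+,1).
\]
To \emph{steer along $k_\pm$} means to use the control $c=b-k_\pm'$, truncated at
$a:=b+\zeta/\varepsilon+2\zeta$. It equals $b$ on $(-\infty,0]$, and its value on
$(i\varepsilon,(i+1)\varepsilon]$ is known at time $i\varepsilon$.

Call $k_n$ \emph{regular} if it oscillates by at most $\zeta$ on every interval of
length $2\varepsilon$. In that case no truncation occurs and
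$|k^\varepsilon-k_n|\le\zeta$. As $\min(t^+,1)$ is non-decreasing, we then have
\begin{equation}\label{eq:close}
|k_\pm-k_n|\le\delta,\qquad\pm\big[(Fk_\pm-k_\pm)-(Fk_n-k_n)\big]\le2\zeta .
\end{equation}
Moreover, $\int_{-\infty}^tk_\pm'(s)P(S_\infty>t-s)\,ds=k_\pm(t)-Fk_\pm(t)$. So
Proposition \ref{prop:response} gives, on the event of regularity and uniformly on
$[0,M]$,
\begin{equation}\label{eq:steer}
\frac{A_b-E}{\sigma}=k_\pm-q+o_P(1),\qquad
\frac{Y-N}{\sigma}=G_n+b-\beta+Fk_\pm-k_\pm+o_P(1).
\end{equation}
We call an event \emph{negligible} if its probability vanishes when first
$n\to\infty$ and then $\varepsilon\to0$. If $k_n$ converges in law to a continuous
function, irregularity is negligible.

\subsection{Lower bound}

Put $g:=G+b-\beta-\delta$, $\chi(t):=\min((t-1)^+,1)$ and $f:=\chi g^+-g^-$. Then
$f\le g$, $f\le0$ on $[0,1]$, and $f=g$ on $[2,\infty)$. Let $k$ solve
\eqref{eq:k} with $h=q=0$. It is continuous and vanishes on $[0,1]$. Define $g_n$
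and $k_n$ in the same way from $G_n$. By Proposition \ref{prop:clt},
$(g_n,k_n)\Rightarrow(g,k)$.

\begin{lem}\label{lem:fast}
Outside a negligible event, the network steered along $k_-$ is a fast run on
$[0,M]$ for the demand $A_b$, and at time $M$
\[
A_b-E\ge\sigma(k_n-2\delta),\qquad Y+A_b-E-N\ge\sigma(g_n+Fk_n-\delta).
\]
\end{lem}

\begin{proof}
On $(0,1]$ we have $c>b$, so $E\ge A_b$ there. Let $t>1$. If $k_n(t)=0$, then
$k_-(t)\le-\zeta$, and \eqref{eq:steer} gives $E(t)\ge A_b(t)$. If $k_n(t)>0$, then
$k_n(t)\le g_n(t)+Fk_n(t)$. In this case \eqref{eq:close} and \eqref{eq:steer} give
$(Y(t)-N)/\sigma\ge\delta-2\zeta+o_P(1)$, so $Y(t)\ge N$. The two inequalities at
time $M$ follow from \eqref{eq:steer} and $k_-\ge k_n-\delta$.
\end{proof}

\begin{prop}\label{prop:lower}
For every real $z$, $\liminf_nP(T-N>z\sigma)\ge P(Z_\beta(0)>z)$.
\end{prop}

\begin{proof}
Take $b=0$. Start the SOQN-BO and the open network at time $-R$ in the same state,
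drawn from $\pi_\lambda$. The open network is a fast run. From time $0$ on, steer it
along $k_-$. Outside a negligible event, Lemmas \ref{lem:compare} and
\ref{lem:fast} show that the SOQN-BO holds at least
$N+\sigma(g_n+Fk_n-\delta)(M)$ customers at time $M$. None of the probabilities for
the steered network depends on $R$. Letting $R\to\infty$, then $n\to\infty$ and then
$\varepsilon\to0$, we get
\[
\liminf_nP(T-N>z\sigma)\ge P\big(g(M)+Fk(M)>z+\delta\big).
\]
Define
\[
d_i(t):=\Ex\big(Z^i_{\beta+\delta}(t)-g(t)-Fk(t)\big)^+,\qquad
d_i^*(t):=\Ex\big(Z^i_{\beta+\delta}(t)^+-k(t)\big)^+ .
\]
Then $d_0=0$ and $d_{i+1}\le Fd_i^*$. Each $d_i^*$ is bounded, and $d_i^*\le d_i$ on
$[2,\infty)$. By induction, $d_i(t)\to0$ as $t\to\infty$. Letting $M\to\infty$, the
lower limit is therefore at least $P(Z^i_{\beta+\delta}(0)>z+2\delta)$. Now let
$\delta\downarrow0$ and then $i\to\infty$.
\end{proof}

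\subsection{SOQN with lost customers}

Fix $b>\beta$ and put $\gamma:=b-\beta$. Let $E_{\mathrm{LC}}$ be the entry process
of the stationary SOQN-LC fed by $A_b$. If the customers of $A$ could enter only at
the jumps of $E_{\mathrm{LC}}$, their backlog at time $0$ would be
\[
Q:=\sup_{t\ge0}\big(A(-t,0]-E_{\mathrm{LC}}(-t,0]\big).
\]

\begin{lem}\label{lem:dummy}
Continue the SOQN-LC from time $0$ with any non-anticipating entry process $E$. Let
$\Omega$ be the event that $E\le Q+A$ and $Y\le N$ on $[0,M]$. Then for all $z$
\[
P(T>z)\le P\big(\Omega^c\cup\{Y(M)+Q+A(M)-E(M)>z\}\big).
\]
In particular, $T$ is stochastically at most $N+Q$.
\end{lem}

\begin{proof}
Start at time $-R$ with no backlog. Whenever the SOQN-LC makes an entry up to time
$0$ and no customer of $A$ is available, add a dummy customer to the demand $B$.
The backlog at time $0$ is then the supremum defining $Q$, restricted to $t\le R$.
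It equals $Q$ for large $R$ whenever $Q$ is finite. When it equals $Q$ and $\Omega$
occurs, the run is slow on $[-R,M]$.

Start the SOQN-BO at time $-R$ in the same state. Let each dummy enter it at once,
and push the dummy to the exit by forced services. This is a fast run for the demand
$B$. The dummy times depend only on past arrivals, past Poisson points and table
entries that the slow run has used. By Lemma \ref{lem:compare} on $[-R,0]$, the
fast run has used these entries too. So its unused entries remain independent with
the original laws, and its real customers form an SOQN-BO.

In each run, the total number of customers is $|x(-R)|+B-D$. Apply Lemma
\ref{lem:compare} at time $M$ and let $R\to\infty$. The last claim is the case
$M=0$.
\end{proof}

\begin{prop}\label{prop:tight}
There is a constant $q_0=q_0(b)$ such that
$\limsup_nP(Q>q_0\sigma)\le4/(\beta\gamma)$.
\end{prop}

\begin{proof}
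Let $\Lambda:=A_b-E_{\mathrm{LC}}$ count the losses, and put
$\xi:=\Lambda(0,M]/(\sigma M)$. The product form, Lemma \ref{lem:static} and Mills'
inequality give
\begin{equation}\label{eq:loss}
\Ex\xi\to\frac{\varphi(\gamma)}{\Phi(-\gamma)}\le\gamma+\frac1\gamma .
\end{equation}

Next we show that $\xi$ is rarely much smaller than $\gamma$. The SOQN-LC is a slow
run for the demand $A_b$. Its initial law is $\pi_{\lambda_b}$ conditioned on an
event whose probability tends to $\Phi(-\gamma)>0$. Hence Lemmas
\ref{lem:compare} and \ref{lem:fast} give $\Lambda(0,M]\ge\sigma(k_n(M)-2\delta)$
outside a negligible event. Let $U$ be the renewal measure of $S_\infty$, including
the term of order zero. Iterating $k\ge f+Fk$ yields
\[
k(M)\ge\int_{[0,M]}f(M-s)\,U(ds),\qquad f=G+\gamma-\delta\ \text{ on }[2,\infty).
\]
We have $U[0,M]/M\to1$ and $\sup_sU[s,s+1]<\infty$. Since $\Gamma(t)\to0$, the
integral divided by $M$ tends to $\gamma-\delta$ in $L^2$. Conditioning on an event
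of fixed positive probability preserves this. So for large $M$ we have
$\limsup_nP(\xi<\gamma-2\delta)\le\delta$.

Choose $\delta$ with $(2+\gamma)\delta\le1/\gamma$, and fix such an $M$. With
\eqref{eq:loss} we obtain
\[
\limsup_n\Ex(\xi-\gamma)^+=\limsup_n\big(\Ex\xi-\gamma+\Ex(\gamma-\xi)^+\big)\le2/\gamma .
\]
The copies of $(\xi-\gamma)^+$ on the blocks $(-iM,-(i-1)M]$, $i\ge1$, form a
stationary sequence. By the maximal ergodic inequality, all their running averages
are at most $\beta/2$ with probability at least $1-4/(\beta\gamma)-o(1)$. On this
event
\[
\Lambda(-t,0]\le\sigma(\gamma+\beta/2)(t+M)\qquad\text{for all }t\ge0 .
\]
The stream $A_b-A$ is Poisson with rate $\sigma(\gamma+\beta)$. With probability
tending to one, it has at least $\sigma(\gamma+\beta/2)t-\sigma$ points in $(-t,0]$
for all $t\ge0$. Since $A-E_{\mathrm{LC}}=\Lambda-(A_b-A)$, we may take $q_0=bM+1$.
\end{proof}

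\begin{lem}\label{lem:Z}
Almost surely, $\beta\mapsto Z_\beta(0)$ is finite and continuous on $(0,\infty)$,
and $Z_\beta(0)+\beta$ is non-increasing. For each $\beta>0$, the distribution
function of $Z_\beta(0)$ is continuous and strictly increasing on $\mathbb R$.
\end{lem}

\begin{proof}
For any $\beta>0$ we may choose $N=\lceil m+\beta\sigma\rceil$. Propositions
\ref{prop:lower} and \ref{prop:tight} and Lemma \ref{lem:dummy} give
$P(Z_\beta(0)>q_0)\le4/(\beta\gamma)$. Letting $b\to\infty$ proves finiteness. By
induction, $Z_\beta^i+\beta$ is convex and non-increasing in $\beta$. The limit
inherits both properties, which proves the first claim.

Write $G=\Gamma\cdot G(0)+G^\perp$, where $G^\perp$ is independent of $G(0)$. As
$\Gamma\ge0$, the same induction shows that $Z_\beta(0)-G(0)$ is convex and
non-decreasing in $G(0)$ for fixed $G^\perp$. For almost every $G^\perp$ it is
finite almost everywhere, hence everywhere. So $G(0)\mapsto Z_\beta(0)$ is an
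increasing homeomorphism of $\mathbb R$, which proves the second claim.
\end{proof}

\subsection{Back to backordering}

\begin{prop}\label{prop:upper}
For every real $z$, $\limsup_nP(T-N>z\sigma)\le P(Z_\beta(0)>z)$.
\end{prop}

\begin{proof}
Keep $b$, $\gamma$, $Q$ and $q_0$ from above, and fix $\delta\in(0,\beta/2)$. We
start from the state of the SOQN-LC and work off the backlog $Q$ by a slow run.

\emph{Step 1: the initial state.} The steady state of the SOQN-LC has a density with
respect to $\pi_\lambda$ proportional to $(1+b/\sigma)^{|x|}1_{\{|x|\le N\}}$. By
Lemma \ref{lem:static}, this density is bounded uniformly in $n$. Take a controlled
network with $c=0$ on $(-\infty,0]$. At time $0$, draw $Q$ from its conditional law
given $x(0)$, with $Q:=0$ if $|x(0)|>N$. Let $P'$ be the measure obtained by
weighting with the above density.

Under $P'$, the evolution after time $0$ is a continuation as in Lemma
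\ref{lem:dummy}. All $o_P(1)$ statements remain valid under $P'$, because the
density is bounded. The limit of $G_n$ under $P'$ is $G$ weighted by a density
proportional to $e^{bG(0)}1_{\{G(0)<\beta\}}$. We denote this law by $P'$ as well.

\emph{Step 2: the slow run.} Let $k_n$ solve \eqref{eq:k} with
\[
q=\min(Q/\sigma,q_0),\qquad h(t)=q(1-t)^+,\qquad f=G_n-\beta+\delta .
\]
Along subsequences, $(q,G_n,k_n)$ converges in law under $P'$. The limit $k$ is
continuous on $\{G(0)\le\beta-\delta\}$. Steer along $k_+$, with $0$ in place of $b$
in the control and in \eqref{eq:steer}. We work on the event that $Q\le q_0\sigma$
and $G_n(0)\le\beta-\delta$, and discard negligible events.

On $(0,\varepsilon]$ we have $c<0$, so $E\le A$ there. Afterwards
$k_+\ge2\zeta\varepsilon$, so \eqref{eq:steer} gives $E\le Q+A$. Since
$k_n\ge f+Fk_n$, \eqref{eq:close} and \eqref{eq:steer} give
$(Y-N)/\sigma\le-\delta+2\zeta+o_P(1)$, so $Y\le N$. Thus $\Omega$ occurs. At time
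$M$, the same formulas give
\begin{equation}\label{eq:atM}
\frac{Y+Q+A-E-N}{\sigma}\le G_n-\beta+\delta+Fk_n+o_P(1).
\end{equation}

\emph{Step 3: the initial backlog is forgotten.} Let $\ell(t)$ be the least
$i\ge0$ for which the sum of the first $i$ of a sequence of independent copies of
$S_\infty$ is at least $t-1$. Put $w(t):=\Ex(q_0-\delta\ell(t))^+$. Then $w=q_0$ on
$(-\infty,1]$ and $w(t)\to0$ as $t\to\infty$. Conditioning on the first copy gives
$w\ge Fw-\delta$. By \eqref{eq:Z}, the function $\bar k:=Z_{\beta-2\delta}^++w$
satisfies
\[
G-\beta+\delta+F\bar k=Z_{\beta-2\delta}+Fw-\delta\le\bar k .
\]
Also $\bar k\ge h$ on $[0,M]$, and $\bar k\ge q$ before time $0$. So $\bar k$
dominates every iterate of \eqref{eq:k}, and $k\le\bar k$. If $M$ is so large that
$Fw(M)\le\delta/2$, the limit of the right-hand side of \eqref{eq:atM} is at most
$Z_{\beta-2\delta}(M)-\delta/2$. Lemma \ref{lem:dummy} and Proposition
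\ref{prop:tight} now give
\[
\limsup_nP(T-N>z\sigma)\le\frac4{\beta\gamma}+P'(G(0)\ge\beta-\delta)
+P'\big(Z_{\beta-2\delta}(M)>z\big).
\]
A stationary Gaussian process whose covariance tends to zero is mixing \cite{Ma}.
So the last term tends to $P(Z_{\beta-2\delta}(0)>z)$ as $M\to\infty$. Let
$\delta\downarrow0$, using Lemma \ref{lem:Z}, and finally let $b\to\infty$.
\end{proof}

For the means we need one more estimate, which is proved in Appendix \ref{app}.

\begin{lem}\label{lem:tail}
Suppose that $\rho<1$ and that a customer visits each node with probability at
least $\kappa>0$. Then
$P(X\ge\ell)\le\big(\rho/(\rho+\kappa(1-\rho))\big)^\ell$ for all integers
$\ell\ge0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:lower} and \ref{prop:upper} give the limit of
$(T-N)/\sigma$. Poisson arrivals see time averages, so $P(W>0)=P(T\ge N)$. This
converges because $Z_\beta(0)$ has no atoms.

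The external queue is FCFS, and a customer's waiting time does not depend on later
arrivals. The distributional Little's law \cite{HN} therefore gives
$\Ex(1-\theta/\sigma)^X=\Ex e^{-\theta\lambda W/\sigma}$ for
$0\le\theta\le\sigma$. So $\lambda W/\sigma$ has the same limit as $X/\sigma$.
Finally, Lemma \ref{lem:tail} and $\sigma(1-\rho)\to\beta$ make $X/\sigma$
uniformly integrable when $\kappa$ is fixed.
\end{proof}

\section{Application to RMFS and production lines}\label{sec:appl}

\subsection{The minimal number of robots}

\begin{cor}\label{cor:fleet}
Assume (A1) and (A2). Fix $z\ge0$ and $\alpha\in(0,1)$, and suppose that $\beta>0$
solves $P(Z_\beta(0)>z)=\alpha$. Then the least $N$ for which the SOQN-BO is stable
and $P(W>z\sigma/\lambda)\le\alpha$ is
\[
N^*=m+\beta\sigma+o(\sigma).
\]
If the visiting probabilities are bounded below, the same formula holds for the
target $\Ex W\le z\sigma/\lambda$, provided that $\beta>0$ solves
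$\Ex Z_\beta(0)^+=z$.
\end{cor}

\begin{proof}
The system with $N$ resources is a slow run for the limit $N+1$. By Lemma
\ref{lem:compare}, an additional resource preserves stability and does not increase
$W$. By Lemma \ref{lem:Z}, $P(Z_\beta(0)>z)$ is strictly decreasing in $\beta$, and
so is $\Ex Z_\beta(0)^+$ when it is finite. Theorem \ref{thm:main} shows that, for
small $\delta>0$ and large $n$, the target is met at
$\lceil m+(\beta+\delta)\sigma\rceil$ and missed at
$\lceil m+(\beta-\delta)\sigma\rceil$.
\end{proof}

\subsection{RMFS with many stations}

We take the RMFS of \cite{OKXDK} with many identical stations. A robot travels to a
pod and carries it to one of $n_p$ picking stations. With probability $q_r$ it then
travels to one of $n_r$ replenishment stations. Finally it returns the pod to
storage. Stations are chosen uniformly and are single servers with rates $\nu_p$
and $\nu_r$. Each of the five kinds of trip is an infinite-server node. Let $d$ be
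the mean total travel time of a task.

Let $\lambda,n_p,n_r\to\infty$. We keep $q_r$, the service and travel rates, and
the utilisations $\rho_p=\lambda/(n_p\nu_p)$ and $\rho_r=q_r\lambda/(n_r\nu_r)$
fixed, with $\rho_p,\rho_r\in(0,1)$. Then
\[
m=\lambda d+\frac{n_p\rho_p}{1-\rho_p}+\frac{n_r\rho_r}{1-\rho_r},\qquad
\sigma^2=\lambda d+\frac{n_p\rho_p}{(1-\rho_p)^2}+\frac{n_r\rho_r}{(1-\rho_r)^2}.
\]
For $i\in\{p,r\}$, let $S_i$ be the time to empty a stationary $M/M/1$ queue with
service rate $\nu_i$ and utilisation $\rho_i$ after one customer has been added. It
is a geometric sum of busy periods, with mean $1/(\nu_i(1-\rho_i)^2)$.

\begin{prop}
This sequence satisfies (A1) and (A2). The variable $\tau S_\infty$ is the sum, along
the random route, of independent terms: an exponential time for each trip, $S_p$ for
picking, and $S_r$ for replenishment if it occurs.
\end{prop}

\begin{proof}
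(A1) is the classical central limit theorem. The network has no feedback, so each
station is a stationary $M/M/1$ queue. Fix the route of the second-class customer
and a bounded time interval. Its trips do not depend on other customers.

Condition on the paths of all nodes upstream of the replenishment stations. The
chosen replenishment station receives an independent $1/n_r$-thinning of a stream
whose count, divided by $n_r$, converges to $\rho_r\nu_rt$. So its conditional input
converges to a Poisson process. Its initial queue is independent of the upstream
nodes by product form. The paths of the two visited stations are therefore
asymptotically independent, which gives the stated limit of $S$. The mean of this
limit is $d+\Ex S_p+q_r\Ex S_r=\sigma^2/\lambda$, so (A2) holds.
\end{proof}

Hence the distributional statements of Theorem \ref{thm:main}, Corollary
\ref{cor:equiv} and the first part of Corollary \ref{cor:fleet} apply. The
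statements on means do not, because each station is visited with vanishing
probability.

\subsection{Long lines}

Consider $J$ single servers in series with utilisations $\rho_j<1$. Here
$m=\sum_j\rho_j/(1-\rho_j)$ and $\sigma^2=\sum_j\sigma_j^2$, where
$\sigma_j^2=\rho_j/(1-\rho_j)^2$.

\begin{thm}
Suppose that $\sigma\to\infty$ and $\max_j\sigma_j/\sigma\to0$. Then (A1) and (A2)
hold with $S_\infty=1$. Under (A3),
\[
P(W>0)\to1-\exp\Big(-\sum_{i\ge1}\frac{\Phi(-\beta\sqrt i)}{i}\Big),\qquad
\frac{\Ex X}{\sigma}\to
\sum_{i\ge1}\Big(\frac{\varphi(\beta\sqrt i)}{\sqrt i}-\beta\Phi(-\beta\sqrt i)\Big).
\]
\end{thm}

\begin{proof}
The queue lengths are geometric, with third absolute central moments
$O(\sigma_j^2+\sigma_j^3)$. So (A1) follows from Lyapunov's theorem.

Take $\tau$ as the unit of time, and apply Lemma \ref{lem:lln} with $c_0=0$,
$c_1=1$ and extras ranked in order of arrival. A single server serves only its
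highest-ranked customer, so the extras leave the line in order of arrival. Fix
$t\in(0,1)$. Since $\Ex(S-t)^+\ge1-t$, with probability tending to one some extra
that arrived before time $0$ is present at time $t$. Then all extras that arrived in
$(0,t]$ are present too. By the lemma, $\int_0^tP(S>v)\,dv\to t$. As $\Ex S=1$, it
follows that $S\Rightarrow1$.

Now $\Gamma(t)=(1-|t|)^+$, so $G(0),G(-1),\dots$ are independent. By its
definition, $Z_\beta(0)^+$ is the maximum of a random walk with normal steps of mean
$-\beta$ and variance $1$. The formulas follow from Spitzer's identities \cite{Sp}
and Theorem \ref{thm:main} with $\kappa=1$.
\end{proof}

The following table compares these limits with those of Norton's approximation in
\eqref{eq:norton}.
\begin{center}
\begin{tabular}{c|cc|cc}
\hline
&\multicolumn{2}{c|}{$P(W>0)$}&\multicolumn{2}{c}{$\Ex X/\sigma$}\\
$\beta$&true&Norton&true&Norton\\
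\hline
$0.5$&$0.47$&$0.50$&$0.53$&$1.01$\\
$1$&$0.20$&$0.22$&$0.13$&$0.22$\\
\hline
\end{tabular}
\end{center}
As $\beta\downarrow0$, the product of $\beta$ and the series for $\Ex X/\sigma$ is a
Riemann sum for
\[
\int_0^\infty\Big(\frac{\varphi(\sqrt s)}{\sqrt s}-\Phi(-\sqrt s)\Big)ds=\frac12,
\]
while $\HW(\beta)\to1$. So the limiting ratio of the approximate to the true mean
waiting time tends to two.

\section{Conclusion}\label{sec:concl}

For concave service rates and under (A1)--(A3), the limit of the external queue
depends on the inner network only through $m$, $\sigma^2$ and the second-class
sojourn time. The first two come from the product form. The third describes the
dynamics, which Norton's reduction discards. Keeping it gives an asymptotically
exact many-server equivalent and the minimal number of resources up to $o(\sigma)$.

Our results are asymptotic and give no rate of convergence. Assumption (A1) excludes
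networks whose variance is dominated by a few single servers, and small systems such
as the two-picker example of \cite{OKXDK} are not covered. We have proved
convergence of means only for visiting probabilities that are bounded below. We have
computed $S_\infty$ for two families of networks; in general we have no closed form
for it.

\appendix
\section{Omitted proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:static}]
The law $p$ is unimodal, and by (A1) its mode is $m+o(\sigma)$. Let
$(\ell-m)/\sigma\to z\ne0$. Comparing $p(\ell)$ with the averages of $p$ over the two
adjacent intervals of length $\varepsilon\sigma$ gives
$\sigma p(\ell)\to\varphi(z)$. Since $\log p$ is concave, its slopes converge too:
\[
\sigma\log\frac{p(\ell)}{p(\ell-1)}\to-z .
\]
This proves the last two claims. By concavity, $p$ decays beyond $m\pm|z|\sigma$ at
least geometrically, with rate $(|z|+o(1))/\sigma$. As $|z|$ is arbitrary, every
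exponential moment of $(|x|-m)/\sigma$ is bounded for large $n$. The population law
at rate $\lambda_c$ is proportional to $(1+c/\sigma)^\ell p(\ell)$, and
$\sigma\log(1+c/\sigma)\to c$. The remaining claims follow by uniform
integrability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Consider the saturated network, which holds $N$ customers and replaces each departing
customer at once. The proof of Lemma \ref{lem:dummy} applies to it in place of the
SOQN-LC. Reversing time, $X$ is stochastically at most $\sup_{t\ge0}(A(t)-D(t))$.
Here $D$ is independent of $A$ and counts the departures of the stationary saturated
network with routing $\eta_jr(j,i)/\eta_i$. This routing reverses each customer's
route, so it has the same $\eta$ and the same visiting probabilities. We call it $r$
again.

Let $\mu_N$ be $\pi_\lambda$ conditioned on $|x|=N$. For $|y|=N-1$ we have
\begin{equation}\label{eq:palm}
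\mu_N(y+e_i)\,\nu_i(y_i+1)=(\lambda/\rho)\,\eta_i\,\mu_{N-1}(y).
\end{equation}
Let $u_\ell(x)$ be the probability, starting from $x$, that $A-D$ ever reaches
$\ell$. Put $\bar u_\ell(y):=\sum_jr(0,j)u_\ell(y+e_j)$. Let $\alpha_\ell$ be the
mean of $u_\ell$ under $\mu_N$, and $\bar\alpha_\ell$ the mean of $\bar u_\ell$ under
$\mu_{N-1}$. Both tend to zero because $\rho<1$.

Fix $\ell\ge1$, and put $\psi_j(y):=u_\ell(y+e_j)-\bar u_{\ell+1}(y)$ and
$\psi_0:=0$. The first-step equation is
\[
\lambda\big(u_{\ell-1}(x)-u_\ell(x)\big)
=\sum_{i\ge1}\nu_i(x_i)\Big(\psi_i-\sum_jr(i,j)\psi_j\Big)(x-e_i).
\]
Averaging it with \eqref{eq:palm} and \eqref{eq:traffic} gives
$\rho(\alpha_{\ell-1}-\alpha_\ell)=\bar\alpha_\ell-\bar\alpha_{\ell+1}$. Summing from
$\ell$ to infinity, $\bar\alpha_\ell=\rho\alpha_{\ell-1}$.

By Lemma \ref{lem:compare} with infinite demand, a forced service at time $0$ can
only increase $D$. Hence $\psi_i\ge\sum_jr(i,j)\psi_j$ for $i\ge1$, so $\psi$ is a
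supermartingale along a route. Stopping at the exit gives $\psi\ge0$. Stopping at the
first visit to $i$ or at the exit then gives
\[
\kappa\,\psi_i(y)\le\sum_jr(0,j)\psi_j(y)=\bar u_\ell(y)-\bar u_{\ell+1}(y).
\]
View the saturated network as a closed network, and give one of its customers the
lowest rank. By (R1), a stationary law of this system couples $y\sim\mu_{N-1}$ with
$y+e_I\sim\mu_N$ for a random node $I$. Taking $i=I$ and averaging, we obtain
$\kappa(\alpha_\ell-\bar\alpha_{\ell+1})\le\bar\alpha_\ell-\bar\alpha_{\ell+1}$, that
is,
\[
\big(\rho+\kappa(1-\rho)\big)\alpha_\ell\le\rho\,\alpha_{\ell-1}.
\]
Since $\alpha_0=1$ and $P(X\ge\ell)\le\alpha_\ell$, the lemma follows.
\end{proof}

\end{document}
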